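\documentclass{llncs}
\usepackage{times}
\usepackage{amssymb,amsmath}

\newcommand\smin[1]{\underline{s_{#1}}}
\newcommand\smax[1]{\overline{s_{#1}}}
\newcommand\emin[1]{\underline{e_{#1}}}
\newcommand\emax[1]{\overline{e_{#1}}}
\newcommand\MI{\mathit{MI}}
\newcommand\Slack{\mathit{Slack}}
\newcommand\cl{\operatorname{clamp}}
\newcommand\Kadj{K^{\mathrm{adj}}}

\begin{document}

\title{How Many Intervals of Interest\\ Does Energetic Reasoning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Energetic Reasoning (ER) for the Cumulative constraint relies on a set of intervals of interest, chosen from the time windows alone and valid for all heights and capacities. Derrien and Petit divided the classical count of $15n^2$ intervals by seven. We determine how small such a set can be. For the checker on $n\ge2$ activities, the worst-case minimum is exactly $n^2+n-3$. For the time-bound adjustments it is $(4-o(1))n^2$, even if one only wants to reach the ER fixpoint. For a checker that may miss overloads by a factor of at most $1+\varepsilon$, with $0<\varepsilon\le 1$, it is $\Theta(\min(n^2,n/\varepsilon))$.
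\end{abstract}

\section{Introduction}

In the Cumulative Scheduling Problem, a set $\mathcal A$ of $n$ activities shares a resource of capacity $C$. Activity $a$ starts at time $s_a$, ends at time $e_a=s_a+p_a$, and uses $h_a$ units of the resource in between. The processing time $p_a$, the height $h_a$ and the capacity are positive integers. A schedule must satisfy
\[
\forall t:\quad \sum_{a\,:\,s_a\le t<e_a}h_a\le C .
\]

Energetic Reasoning (ER)~\cite{BLN99} compares the supply of the resource over a time interval with the unavoidable demand, in order to detect failures and to adjust time bounds. It suffices to do so on certain \emph{intervals of interest}, computed from the time windows. Derrien and Petit~\cite{DP13} raise two questions about the classical set of such intervals. Can it be made smaller? Does the set used by the checker also suffice for filtering? The successive answers~\cite{Sch98,DP13,DP14,Tes16} exhibit sufficient sets. We know of no earlier result that says where this sequence of improvements must end.

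This article gives the end point for sets chosen from the time windows alone. In the worst case the checker needs exactly $n^2+n-3$ intervals (Theorem~\ref{th:check}). The lower bound extends to rules that work on pairs of activities and may read their heights (Corollary~\ref{cor:pair}). Filtering needs asymptotically four times as many intervals (Theorem~\ref{th:filter}), so the second question has a negative answer once the checker's set is made optimal. Finally, we determine the order of the saving obtained by tolerating small overloads (Theorem~\ref{th:approx}). The three lower bounds come from one construction, in which two auxiliary activities make a prescribed interval the only tight one.

\section{Background}

The \emph{window} of activity $a$ consists of $p_a$ and the integer bounds $\smin a\le\smax a$ on $s_a$. We put $\emin a=\smin a+p_a$, $\emax a=\smax a+p_a$ and
\[
\sigma_a=\smin a+\emax a=\smax a+\emin a .
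\]
The activity is \emph{fixed} if $\smin a=\smax a$. It has the \emph{mandatory part} $[\smax a,\emin a]$ if $\smax a<\emin a$, and otherwise it is \emph{free}. Unless stated otherwise, an interval $I=[x,y]$ has integer ends $x<y$, and $|I|=y-x$. Times may be negative, since everything is invariant under translation.

The \emph{pieces} of $a$ are the four affine functions of $(x,y)$
\[
P_a=p_a,\qquad L_a=\emin a-x,\qquad R_a=y-\smax a,\qquad F_a=y-x .
\]
Let $\mu_a$ be their minimum. A piece is \emph{active} at $I$ if it equals $\mu_a$ there. The minimum intersection of $a$ with $I$ is $\MI^a(I)=\max(0,\mu_a(I))$, and
\[
\Slack(I)=C\,|I|-\sum_{a\in\mathcal A}h_a\,\MI^a(I).
\]
The interval is \emph{overloaded} if $\Slack(I)<0$.

\begin{proposition}[ER checker, see~\cite{BLN99}]
An instance with an overloaded interval has no schedule.
\end{proposition}

Let $a^\leftarrow$ and $a^\rightarrow$ denote $a$ fixed at its earliest and at its latest start. Replacing one activity in this way gives the $2n$ \emph{shifted instances}. ER raises $\smin a$ when an interval is overloaded in the instance with $a^\leftarrow$, and lowers $\emax a$ in the symmetric case. We call $I$ \emph{productive} if it is overloaded in some shifted instance. Thus $I$ is productive exactly when it yields a failure or an adjustment.

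\begin{definition}
Fix $n$ windows. A set $\mathcal I$ of intervals is of one of the following kinds if the corresponding statement holds for all positive integer heights and capacities.
\begin{itemize}
\item \emph{Checking set}: if some interval is overloaded, then so is an interval of $\mathcal I$.
\item \emph{Filtering set}: if some interval is productive, then so is an interval of $\mathcal I$.
\item \emph{$\varepsilon$-checking set}: if $\sum_a h_a\MI^a(I)>(1+\varepsilon)C|I|$ for some $I$, then an interval of $\mathcal I$ is overloaded.
\end{itemize}
Let $K(n)$, $\Kadj(n)$ and $K_\varepsilon(n)$ be the respective minimum sizes of such a set, maximized over all choices of $n$ windows.
\end{definition}

As in~\cite{DP13}, we do not assume $h_a\le C$. Corollary~\ref{cor:pair} deals with unit heights. A filtering set need not give the strongest adjustment, nor an adjustment for every activity. It only guarantees that propagation does not stop before a fixpoint of ER.

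\paragraph{\bf The characterizations of Baptiste et al.\ and Schwindt}
Baptiste, Le Pape and Nuijten~\cite{BLN99} give a checking set with $15$ intervals for each ordered pair of activities. Schwindt~\cite{Sch98} studies the local minima of the slack and retains eight types of intervals.

\paragraph{\bf The characterizations of Derrien--Petit and Tesch}
Derrien and Petit~\cite{DP13} observe that $y\mapsto\MI^a([x,y])$ has at most one point where its slope decreases. They deduce a reduction by a factor of seven, that is, to about $2n^2$ intervals, and extend the analysis to filtering in~\cite{DP14}. Tesch~\cite{Tes16} derives the relevant intervals from a polyhedral model. Our Lemma~\ref{lem:list} and the bound $\Kadj(n)\le4n^2$ are essentially a closed form and a count of these characterizations, and their proofs use both ideas. Our contribution lies in the lower bounds, the exact value of $K(n)$ and the approximate version.

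\paragraph{\bf Adaptive algorithms}
Ouellet and Quimper~\cite{OQ18} use a Monge property of the slack to run the checker in time $O(n\log^2n)$, and Carlier et al.~\cite{CSJP22} reach $O(n\,\alpha(n)\log n)$. Such checkers use computed slack values to discard intervals. Our results are not lower bounds on their running time. Rather, they show that no further refinement of a characterization can replace this use of the data. For the adjustments, an $O(n^2)$ algorithm is given in~\cite{CPSJ20}.

\section{The Exact Number of Intervals for the Checker}

\begin{theorem}\label{th:check}
For every $n\ge2$, $K(n)=n^2+n-3$. Moreover, there are $n$ windows within a horizon of length $O(n)$, and $n^2+n-3$ intervals, each of which is the only overloaded interval for some heights and capacity.
\end{theorem}

We prove the upper bound first. We then describe the construction used in all our lower bounds, and apply it to the checker.

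\subsection{Sufficient Intervals}

Table~\ref{tab:active} follows by comparing the pieces. The remaining pair $P_a,F_a$ is active only if all four pieces are, because $L_a+R_a\le P_a+F_a$.

\begin{table}[ht]
\centering
\caption{Pairs of active pieces. In each row we say that $a$ \emph{pins} the last quantity.}\label{tab:active}
\begin{tabular}{|c|l|c|}\hline
pieces & ~both are active if and only if & ~pinned~\\\hline
$P_a,L_a$ & ~$x=\smin a$ and $y\ge\emax a$ & $x$\\
$F_a,R_a$ & ~$x=\smax a$ and $y\le\emin a$ & $x$\\
$P_a,R_a$ & ~$y=\emax a$ and $x\le\smin a$ & $y$\\
$F_a,L_a$ & ~$y=\emin a$ and $x\ge\smax a$ & $y$\\
~$L_a,R_a$~ & ~$x+y=\sigma_a$ and $\smin a\le x\le\smax a$~ & $x+y$\\\hline
\end{tabular}
\end{table}

Write $\cl(t;u,v)$ for the point of $[u,v]$ nearest to $t$, and put
\[
\varphi_a(x)=\cl(\sigma_a-x;\ \emin a,\emax a),\qquad
\psi_a(y)=\cl(\sigma_a-y;\ \smin a,\smax a).
\]
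Since $\mu_a=\min\bigl(y-\max(x,\smax a),\ \min(p_a,\emin a-x)\bigr)$, its only breakpoint as a function of $y$ is $y=\varphi_a(x)$. Likewise, its only breakpoint in $x$ is $x=\psi_a(y)$. If neither equation holds, only one piece is active and $\mu_a$ is locally affine.

Number the activities so that $\sigma_1\le\dots\le\sigma_n$. For $i\le j$ define
\[
U_{ij}=[\psi_i(\emax j),\ \varphi_j(\smin i)],\qquad
V_{ij}=[\psi_j(\emin i),\ \varphi_i(\smax j)].
\]
In particular, $U_{ii}=[\smin i,\emax i]$ and $V_{ii}=[\smax i,\emin i]$. We call one of these $n^2+n$ expressions \emph{void} if its left end is not smaller than its right end.

\begin{lemma}\label{lem:list}
The non-void $U_{ij}$ and $V_{ij}$ form a checking set. Each has the form
\begin{equation}\label{eq:shape}
[x,\varphi_b(x)]\text{ with }x\in\{\smin a,\smax a\}
\quad\text{or}\quad
[\psi_b(y),y]\text{ with }y\in\{\emin a,\emax a\},
\end{equation}
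where $\{a,b\}=\{i,j\}$.
\end{lemma}

\begin{proof}
Let $I_0$ be overloaded and let $S=\{a:\mu_a(I_0)>0\}$. On the real half-plane $x\le y$ consider the concave piecewise affine function
\[
G=\sum_{a\in S}h_a\mu_a-C(y-x).
\]
We have $G\le-\Slack$, $G(I_0)>0$, and $G\le0$ on the line $x=y$. The set $\{G>0\}$ is bounded. Hence the maximizers of $G$ form a compact convex set inside $x<y$. Let $(x,y)$ be an extreme point of this set. Then $G$ is not affine on any segment centred at $(x,y)$. So there are $a,b\in S$ with $x=\psi_a(y)$ and $y=\varphi_b(x)$.

Assume for now that the $\sigma_a$ are distinct. Composing the two equations gives
\begin{align*}
x&=\cl\bigl(x+\sigma_a-\sigma_b;\ \psi_a(\emax b),\psi_a(\emin b)\bigr),\\
y&=\cl\bigl(y+\sigma_b-\sigma_a;\ \varphi_b(\smax a),\varphi_b(\smin a)\bigr).
\end{align*}
Thus $[x,y]=U_{ab}$ if $a<b$, and $[x,y]=V_{ba}$ if $a>b$.

If $a\ne b$ cannot be chosen, then $\mu_c$ is locally affine for all $c\in S\setminus\{a\}$. Also $x+y=\sigma_a$. Indeed, $x+y>\sigma_a$ would force $(x,y)=(\smin a,\emin a)$, whose sum is at most $\sigma_a$, and the other inequality is symmetric. If $\smin a<x<\smax a$, then $G$ is locally affine along $x+y=\sigma_a$, which is excluded. So $[x,y]$ is $U_{aa}$ or $V_{aa}$.

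This argument works for real data and uses only $G(I_0)>0$. To handle ties, translate each activity $a$ by $a\theta$ and let $\theta\downarrow0$. The function $G$ and the finitely many $U_{ij},V_{ij}$ are continuous in $\theta$. In the limit, one of the latter satisfies $x\le y$ and $G\ge G(I_0)>0$. It is therefore non-void and overloaded.

Finally, $\sigma_i\le\sigma_j$ implies $\smin i\le\smin j$ or $\emax i\le\emax j$. Accordingly, $U_{ij}$ ends at $\emax j$ or starts at $\smin i$. It also implies $\smax i\le\smax j$ or $\emin i\le\emin j$. Accordingly, $V_{ij}$ ends at $\emin i$ or starts at $\smax j$. This gives~\eqref{eq:shape}.\qed
\end{proof}

\begin{lemma}\label{lem:three}
For $n\ge2$, $K(n)\le n^2+n-3$.
\end{lemma}

\begin{proof}
Say that $a$ \emph{precedes} $b$ if some $t$ satisfies
\[
\max(\emin a,\sigma_a/2)\le t\le\min(\smax b,\sigma_b/2).
\]
Then $\sigma_a\le\sigma_b$, and in case of equality both activities are free and precede each other. So we may assume $a\le b$. The expression $V_{ab}$ is then void, since
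\[
\varphi_a(\smax b)\le\max(\emin a,\sigma_a-\smax b)\le t\le\min(\smax b,\sigma_b-\emin a)\le\psi_b(\emin a).
\]
A free activity precedes itself. In each case below we find three void expressions, or a different checking set that is small enough.

\paragraph{Case 1.}
Two activities $a<b$ are free. Then $V_{aa}$, $V_{bb}$ and $V_{ab}$ are void.

\paragraph{Case 2.}
Exactly one activity $f$ is free, and two others satisfy $\emin a\le\smax b$. Then $f$ precedes $f$ and $a$ precedes $b$. Moreover, $a$ precedes $f$ if $\emin a\le\sigma_f/2$, and $f$ precedes $b$ otherwise.

\paragraph{Case 3.}
Exactly one activity $f$ is free, and Case 2 does not apply. Then the other mandatory parts contain a common interval $J$. Let $H=\sum_{a\ne f}h_a$. If $H>C$, then $J$ is overloaded.

Suppose that $H\le C$ and that $I$ is overloaded. Then $v=\mu_f(I)>0$. Shrink $I$ to $[\emin f-v,\ \smax f+v]$. This preserves $\MI^f$, and the other activities lose at most $H$ units of energy per unit of length removed. Hence the new interval is overloaded. It belongs to the family of real intervals $[\sigma_f/2-\ell,\ \sigma_f/2+\ell]$ contained in $U_{ff}$.

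Along this family $\MI^f$ is convex in $\ell$. Each $\mu_a$ with $a\ne f$ is concave with slopes in $\{2,1,0\}$, so it has at most two breakpoints. By Table~\ref{tab:active}, these correspond to intervals with integer ends. Away from them $-\Slack$ is locally convex, and it vanishes at $\ell=0$. Its largest maximizer is thus a breakpoint or $U_{ff}$. With $J$, we obtain a checking set of size at most $2n$, which suffices for $n\ge3$.

For $n=2$ we can have four intervals only if the other activity $a$ has two breakpoints with $\ell>0$. Then $F_a$ is active at the first one. That interval is overloaded whenever $H>C$, so $J$ can be dropped.

\paragraph{Case 4.}
No activity is free. Put $u=\min_a\emin a$ and $v=\max_a\smax a$. If $v<u$, every mandatory part contains $[v,u]$, and this interval alone is a checking set. Let $u\le v$. If some $a$ has $u\le\smax a<\emin a\le v$, then $a$ and the activities attaining $u$ and $v$ give three preceding pairs.

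Otherwise every $a$ has $\smax a<u$ or $\emin a>v$. For an integer $t$ put $t'=\cl(t;u-1,v)$. If $\smax a<u$, the mandatory part of $a$ contains $[t',t'+1]$ whenever $t<\emin a$. If $\emin a>v$, it does so whenever $t\ge\smax a$. In both cases
\[
\MI^a([x,y])\le\sum_{t=x}^{y-1}\MI^a([t',t'+1]).
\]
So if any interval is overloaded, a unit interval is. Among the activities whose mandatory parts contain this unit interval, let $b$ maximize $\smax b$. Then $[\smax b,\smax b+1]$ is overloaded. Hence $n$ intervals suffice.\qed
\end{proof}

\subsection{Isolating an Interval}

The next lemma lets us use rational heights, zero heights, and intervals of zero slack.

\begin{lemma}\label{lem:perturb}
Given nonnegative rational heights and a positive rational capacity, add a sufficiently small rational $\theta>0$ to every height and clear denominators. In the resulting instance, the overloaded intervals are exactly those whose slack was at most $0$.
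\end{lemma}

\begin{proof}
If $\Slack(I)\le0$, some $\MI^a(I)$ is positive, so the slack strictly decreases. For $\theta\le1$, an overloaded interval meets some $[\smin a,\emax a]$ and has length at most $\sum_a(h_a+1)p_a/C$. There are finitely many such intervals. Those with positive slack keep it when $\theta$ is small.\qed
\end{proof}

Fix a positive integer $B$, and put $T=100B$ and $\gamma=2B$. An activity is \emph{central} if $\smin a,\smax a$ lie within $B$ of $-T$, and $\emin a,\emax a$ lie within $B$ of $T$. The two \emph{guards} $g^-$ and $g^+$ have processing time $2T$ and
\[
\smax{g^-}=\emin{g^-}=-\gamma,\qquad \smax{g^+}=\emin{g^+}=\gamma .
\]
We call their pieces $L_{g^-}=-\gamma-x$ and $R_{g^+}=y-\gamma$ \emph{reserved}. An interval is \emph{wide} if it contains $[-\gamma,\gamma]$. It is \emph{guarded} if, in addition, it lies in $[-2T-\gamma,2T+\gamma]$ and satisfies $|x+y|\le2\gamma$. Both reserved pieces are active at every guarded interval.

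We shall put weights on pieces rather than on activities. The reserved pieces serve to turn the weighted sum of all pieces into a multiple of $y-x$.

\begin{lemma}\label{lem:balance}
Consider the two guards and any central activities. Give each non-reserved piece $\pi$ a rational weight $w(\pi)\ge0$. Let $w_P,w_L,w_R,w_F$ be the totals of these weights by type. Assume that $N=w_P+w_L+w_R$ is positive and that $w(R_{g^-})+w(L_{g^+})\le N/2$.

Then there are rational weights in $[11N,51N]$ for the reserved pieces, and a rational capacity $0<C\le52N+w_F$, with the following property. If $h_a$ is the total weight of the pieces of $a$, then
\begin{align}
\Slack(I)&=\sum_a\ \sum_{\pi\text{ piece of }a}w(\pi)\bigl(\pi(I)-\mu_a(I)\bigr)&&\text{if $I$ is wide,}\label{eq:wide}\\
\Slack(I)&\ge4N|I|&&\text{otherwise.}\label{eq:narrow}
\end{align}
\end{lemma}

\begin{proof}
Let $Z$ be the weighted sum of the constant terms of the non-reserved pieces. The constant term is $0$ for type $F$, it is $\gamma$ for $R_{g^-}$ and $L_{g^+}$, and it lies in $[99B,202B]$ for the others. Hence $99BN/2\le Z\le202BN$. Define $\alpha=w(L_{g^-})$ and $\beta=w(R_{g^+})$ by
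\[
\alpha+\beta=Z/\gamma,\qquad \alpha-\beta=w_R-w_L .
\]
Since $24N\le Z/\gamma\le101N$ and $|w_R-w_L|\le N$, both lie in $[11N,51N]$. Put
\[
C=\alpha+w_L+w_F=\beta+w_R+w_F .
\]
Comparing coefficients shows that the weighted sum of all pieces is identically $C(y-x)$. On a wide interval every piece is nonnegative, so $\MI^a=\mu_a$ for all $a$. This gives~\eqref{eq:wide}.

If $x>-\gamma$, then $\MI^{g^-}(I)=0$. Also $\MI^{g^+}(I)\le|I|/2$, because $L_{g^+}+R_{g^+}=|I|$. The total energy is therefore at most $(N+w_F+\beta/2)|I|$, and
\[
\Slack(I)\ge(\beta/2-N)|I|\ge4N|I|.
\]
The case $y<\gamma$ is symmetric.\qed
\end{proof}

\begin{lemma}\label{lem:isolate}
In Lemma~\ref{lem:balance}, suppose that all pieces of positive weight are active at a guarded interval $z$. Suppose also that they include two pairs from Table~\ref{tab:active} that pin different quantities. Then $\Slack(z)=0$, and $\Slack(I)>0$ for every $I\ne z$.
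\end{lemma}

\begin{proof}
All terms of~\eqref{eq:wide} are nonnegative and vanish at $z$. If $\Slack(I)\le0$, then $I$ is wide by~\eqref{eq:narrow}, and every piece of positive weight is active at $I$. So $I$ and $z$ agree in two of $x$, $y$ and $x+y$, and they are equal.\qed
\end{proof}

\subsection{Necessary Intervals}

\begin{proof}[of Theorem~\ref{th:check}]
By Lemma~\ref{lem:three}, only the construction remains. Let $m=n-2$ and $B=2m+1$. Take the two guards and the central activities $i=1,\dots,m$ with
\[
p_i=2T,\qquad \smin i=-T+2i,\qquad \smax i=-T+2i+1 .
\]
Table~\ref{tab:check} lists $m(m+1)+4m+3=n^2+n-3$ guarded intervals. The active pairs are read from Table~\ref{tab:active}, using $\sigma_{g^\pm}=\pm2\gamma=\pm4B$.

\begin{table}[ht]
\centering
\caption{Intervals that every checking set must contain ($1\le i\le j\le m$).}\label{tab:check}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|l|l|l|c|}\hline
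 & ~interval & \multicolumn{2}{c|}{two active pairs} & number\\\hline
~1~&~$[\smin i,\ \emax j]$ & ~$P_i,L_i$ & ~$P_j,R_j$ & ~$m(m+1)/2$~\\
2&~$[\smax j,\ \emin i]$ & ~$F_j,R_j$ & ~$F_i,L_i$ & $m(m+1)/2$\\
3&~$[\smax i,\ -2\gamma-\smax i]$ & ~$F_i,R_i$ & ~$L_{g^-},R_{g^-}$~ & $m$\\
4&~$[-2\gamma-\emax i,\ \emax i]$ & ~$P_i,R_i$ & ~$L_{g^-},R_{g^-}$ & $m$\\
5&~$[\smin i,\ 2\gamma-\smin i]$ & ~$P_i,L_i$ & ~$L_{g^+},R_{g^+}$ & $m$\\
6&~$[2\gamma-\emin i,\ \emin i]$ & ~$F_i,L_i$ & ~$L_{g^+},R_{g^+}$ & $m$\\
7&~$[-2T-\gamma,\ 2T-\gamma]$~ & ~$P_{g^-},L_{g^-}$~ & ~$P_{g^-},R_{g^-}$ & $1$\\
8&~$[-2T+\gamma,\ 2T+\gamma]$ & ~$P_{g^+},L_{g^+}$ & ~$P_{g^+},R_{g^+}$ & $1$\\
9&~$[-2T-\gamma,\ 2T+\gamma]$ & ~$P_{g^-},L_{g^-}$ & ~$P_{g^+},R_{g^+}$ & $1$\\\hline
\end{tabular}
\end{table}

These intervals are distinct. Only those in rows 7--9 have length at least $4T$. The sum $x+y$ lies strictly between $-2\gamma$ and $2\gamma$ in rows 1--2, equals $-2\gamma$ in rows 3--4, and equals $2\gamma$ in rows 5--6. Rows 1 and 2 differ in the parity of $x$. Rows 3 and 4 differ in the sign of $x+T$. Finally, $x\le-T+B$ in row 5 and $x\ge-T+3B$ in row 6.

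Let $z$ be a listed interval. Give weight $1$ to each non-reserved piece active at $z$, and weight $0$ to the other non-reserved pieces. The pieces $R_{g^-}$ and $L_{g^+}$ are not both active, since at a guarded interval they require $x+y=-2\gamma$ and $x+y=2\gamma$ respectively. Each row shows some other active piece that is neither reserved nor of type $F$. So Lemma~\ref{lem:balance} applies. By Lemmas~\ref{lem:isolate} and~\ref{lem:perturb}, there are positive integer heights and a capacity for which $z$ is the only overloaded interval.\qed
\end{proof}

For characterizations given pair by pair, large heights play no role in this bound. A \emph{pairwise rule} maps the data of two activities, including their heights, to a set of intervals. On an instance it outputs the union over all ordered pairs, the two activities being possibly the same. It is \emph{correct} on an instance if this union contains an overloaded interval whenever one exists.

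\begin{corollary}\label{cor:pair}
Let a pairwise rule be correct on all instances with unit heights. For each $n\ge2$, it outputs at least $n^2+n-3$ intervals on some instance with $n$ activities of unit height. If the rule may also read the capacity, the same holds with $n^2-n-3$, for $n\ge3$.
\end{corollary}

\begin{proof}
For each $z$ of Table~\ref{tab:check}, take the instance that isolates $z$, of capacity $C_z$, and replace each activity $a$ by $h_a$ copies of unit height. The slack is unchanged, so the rule outputs $z$. Its output does not depend on the number of copies, which proves the first claim.

For the second, use $n-1$ windows and a common capacity $C^*>\max_z C_z$. Add $C^*-C_z$ copies of an activity of unit height fixed on $[-3T,3T]$. The slack of $z$ is unchanged and no slack decreases, so the same argument applies.\qed
\end{proof}

\section{The Number of Intervals for Filtering}

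\begin{theorem}\label{th:filter}
$4n^2-O(n^{5/3})\le\Kadj(n)\le4n^2$.
\end{theorem}

For the lower bound, it is not enough to isolate an interval in one shifted instance. Another activity might be adjusted on another interval, and propagation would go on. We must control all $2n$ shifted instances at once. To this end, put
\[
\Delta_a(I)=\MI^{a^\leftarrow}(I)-\MI^{a^\rightarrow}(I)
=\bigl|I\cap[\smin a,\smax a]\bigr|-\bigl|I\cap[\emin a,\emax a]\bigr| .
\]
Since $\MI^a=\min(\MI^{a^\leftarrow},\MI^{a^\rightarrow})$, shifting $a$ to the left lowers the slack by $h_a\max(0,\Delta_a)$, and shifting it to the right lowers it by $h_a\max(0,-\Delta_a)$. We have $|\Delta_a(I)|\le|I|$, and $\Delta_a$ is $1$-Lipschitz for the distance
\[
\rho([x,y],[x',y'])=|x-x'|+|y-y'| .
\]

Fixed activities have $\Delta_a=0$, so they can shape the slack without being adjusted. If $a$ is fixed on $[s,e]$, its pieces are $v-u$ with $u\in\{x,s\}$ and $v\in\{y,e\}$, and
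\begin{equation}\label{eq:fixed}
(v-u)-\mu_a=\bigl(\max(x,s)-u\bigr)+\bigl(v-\min(y,e)\bigr).
\end{equation}
Both brackets on the right are nonnegative.

\begin{proof}[of Theorem~\ref{th:filter}]
For the upper bound, take the four intervals~\eqref{eq:shape} for each ordered pair $a\ne b$. For each $a$, add the four intervals with $x\in\{\smin a,\smax a\}$ and $y\in\{\emin a,\emax a\}$. Omit the void ones. For a fixed activity, $\psi$ and $\varphi$ are constant and equal to its start and its end. Hence these at most $4n^2$ intervals include the set of Lemma~\ref{lem:list} for every shifted instance. We turn to the lower bound, for large $n$.

\paragraph{The windows.}
Let $q=\lceil n^{1/3}\rceil$, $M=4000q^2$ and $m=n-2M-2q-2$. Put
\[
t_i=q(2m^2i+i^2)\quad(1\le i\le m),\qquad \lambda=6qm^3,\qquad B=3\lambda,\qquad D=B/q=18m^3 .
\]
Then $0<2t_i\le\lambda$. Moreover, $t_i+t_j=2t_k$ forces $i=j=k$. Indeed, it gives $2m^2(i+j-2k)=2k^2-i^2-j^2$, and the right side is smaller than $2m^2$ in absolute value, so both sides vanish. The $n$ activities are the following.
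\begin{itemize}
\item Activities $i=1,\dots,m$, with $\smax i=-T-2t_i$, $\smin i=\smax i-\lambda$, $\emin i=T+t_i$ and $\emax i=\emin i+\lambda$. Thus $\sigma_i=-t_i$.
\item An activity $o$, with $\smin o=-T$, $\smax o=-T+\lambda$, $\emin o=T+2\lambda$ and $\emax o=T+3\lambda$.
\item For each integer $k$ with $|k|\le q$, a \emph{fence}, fixed on $[-T+kD,\ T+kD]$.
\item $M$ copies of each guard.
\end{itemize}
All activities but the guards are central, and they remain so when shifted.

\paragraph{The intervals.}
Consider the pairs $i<j$ with $j-i\ge72m/q$, and write $\delta=t_j-t_i$. Then $8D\le\delta\le\lambda/2$. For each pair, Table~\ref{tab:filter} lists eight intervals $z$. With each it gives a shift of an activity $a$, the value $\Delta_a(z)$, and two quantities pinned at $z$ in the shifted instance. Note that $|\Delta_a(z)|\ge8D$, and that the listed shift is the one that lowers the slack of $z$.

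\begin{table}[ht]
\centering
\caption{Intervals that every filtering set must contain. In rows 1--4, $z=[-T-\lambda-X,\ T+\lambda+Y]$. In rows 5--8, $z=[-T-X,\ T+Y]$.}\label{tab:filter}
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|l|l|c|c|l|}\hline
 & ~$z$ & ~$(X,Y)$ & ~shift~ & ~$\Delta_a(z)$~ & ~pinned\\\hline
~1~&~$[\smin j,\ \emax i]$ & ~$(2t_j,\ t_i)$ & $j^\leftarrow$ & $\delta$ & ~$x$ by $j^\leftarrow$, $y$ by $i$\\
2&~$[\smin i,\ \emax j]$ & ~$(2t_i,\ t_j)$ & $j^\rightarrow$ & $-2\delta$ & ~$y$ by $j^\rightarrow$, $x$ by $i$\\
3&~$[\smin i-\delta,\ \emax i]$~ & ~$(t_i+t_j,\ t_i)$ & $o^\leftarrow$ & $\lambda$ & ~$y$ by $i$, $x+y$ by $j$\\
4&~$[\smin i,\ \emax i-\delta]$ & ~$(2t_i,\ 2t_i-t_j)$~ & $i^\leftarrow$ & $\delta$ & ~$x$ by $i^\leftarrow$, $x+y$ by $j$~\\\hline
5&~$[\smax i,\ \emin j]$ & ~$(2t_i,\ t_j)$ & $i^\rightarrow$ & $-\delta$ & ~$x$ by $i^\rightarrow$, $y$ by $j$\\
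6&~$[\smax j,\ \emin i]$ & ~$(2t_j,\ t_i)$ & $i^\leftarrow$ & $2\delta$ & ~$y$ by $i^\leftarrow$, $x$ by $j$\\
7&~$[\smax j+\delta,\ \emin j]$ & ~$(t_i+t_j,\ t_j)$ & $o^\leftarrow$ & $\lambda$ & ~$y$ by $j$, $x+y$ by $i$\\
8&~$[\smax j,\ \emin j+\delta]$ & ~$(2t_j,\ 2t_j-t_i)$ & $j^\rightarrow$ & $-\delta$ & ~$x$ by $j^\rightarrow$, $x+y$ by $i$\\\hline
\end{tabular}
\end{table}

All these intervals are distinct. Rows 1--4 have $x<-T-\lambda$, and rows 5--8 do not. Within a row, $(X,Y)$ determines $(i,j)$. Within each half of the table, we use that the $t_k$ contain no three-term progression. Only in the third row is $X$ not of the form $2t_k$, and only in the fourth is $Y$ not of the form $t_k$. The first two rows differ in the sign of $X-2Y$. The number of intervals is therefore at least
\[
8\left(\tbinom m2-72m^2/q\right)=4n^2-O(n^{5/3}).
\]

Each listed $z=[x_0,y_0]$ has $-2\lambda\le x_0+T\le0$ and $0\le y_0-T\le2\lambda$. So $z$ is guarded. For a guard $c$ we have $|\Delta_c(z)|\le2\gamma+|x_0+y_0|\le5B$, and for any other activity $|\Delta_c(z)|\le\lambda$. Hence
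\begin{equation}\label{eq:lip}
|\Delta_c(I)|\le5B+\rho(I,z)\qquad\text{for all $c$ and $I$.}
\end{equation}

\paragraph{The heights.}
Fix a listed $z$ and work in its shifted instance. Spread a total weight $1$ evenly over the pieces of the shifted activity $a$ that are active at $z$. For each of $i,j$ other than $a$, do the same with total weight $1/(3q)$. Next, select the fences whose starts are nearest to $x_0$ strictly on either side, and those whose ends are nearest to $y_0$ strictly on either side. For each of these at most four fences, give weight $5q$ to one piece active at $z$. All other non-reserved pieces have weight $0$.

For the fence that starts after $x_0$, the chosen piece has type $P$ or $R$. Thus $5q\le N\le25q$. Apply Lemma~\ref{lem:balance}, and divide the height of each guard evenly among its copies, which does not change the slack. Each copy has height at most $51\cdot25q/M<1/(3q)$. Hence $h_a=1$, and every other activity except the fences has height at most $1/(3q)$.

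Let $\Slack'$ be the slack of the shifted instance, and $\Slack\ge\Slack'$ that of the original one. By Lemma~\ref{lem:isolate}, $\Slack'$ is zero at $z$ and positive elsewhere. We claim that
\begin{equation}\label{eq:claim}
\Slack(I)>h_c\,|\Delta_c(I)|\qquad\text{for all $c$ and all $I\ne z$.}
\end{equation}
This is clear for a fence. Let $c$ be another activity, and write $\rho=\rho(I,z)$.

\paragraph{Case 1.}
$I$ is not wide. By~\eqref{eq:narrow}, $\Slack(I)\ge4N|I|>|I|\ge h_c|\Delta_c(I)|$.

\paragraph{Case 2.}
$I$ is wide and $\rho\ge4D$. Let $s'<x_0<s''$ be the selected fence starts. For their weighted pieces, the first brackets on the right of~\eqref{eq:fixed} are $\max(0,s'-x)$ and $\max(0,x-s'')$. Their sum is at least $|x-x_0|-D$. In the same way, the second brackets for the selected fence ends sum to at least $|y-y_0|-D$. By~\eqref{eq:wide},
\[
\Slack(I)\ge5q(\rho-2D)\ge\tfrac52q\rho>\tfrac54q\rho+\rho\ge5B+\rho .
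\]
The claim follows from~\eqref{eq:lip}.

\paragraph{Case 3.}
$I$ is wide and $0<\rho<4D$. Then $\Delta_a(I)$ has the sign of $\Delta_a(z)$ and $|\Delta_a(I)|>4D$. Hence
\[
\Slack(I)=\Slack'(I)+|\Delta_a(I)|>|\Delta_a(I)|>4D .
\]
This settles $c=a$. For $c\ne a$, \eqref{eq:lip} gives $h_c|\Delta_c(I)|\le9B/(3q)=3D$.

\paragraph{Conclusion.}
By~\eqref{eq:claim}, every $I\ne z$ has positive slack in all $2n$ shifted instances, while $z$ has slack zero in one of them. Apply Lemma~\ref{lem:perturb} to these instances with a common $\theta$. Then $z$ is the only productive interval, so it belongs to every filtering set.\qed
\end{proof}

\section{The Number of Intervals for an Approximate Checker}

The overloads constructed above are very small. It is natural to ask how many intervals can be saved by ignoring such overloads.

\begin{theorem}\label{th:approx}
For $n\ge3$ and $0<\varepsilon\le1$, we have $K_\varepsilon(n)=\Theta(\min(n^2,n/\varepsilon))$, with absolute constants.
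\end{theorem}

We use the well-separated pair decomposition of Callahan and Kosaraju~\cite{CK95}, in dimension one. For a finite set $Q\subset\mathbb R$ and $s\ge2$, it provides $O(s|Q|)$ pairs $(Q_1,Q_2)$ of subsets of $Q$ with two properties. First, $Q_1$ lies to the left of $Q_2$, at a distance of at least $s$ times the larger of their diameters. Second, any $u<v$ in $Q$ satisfy $u\in Q_1$ and $v\in Q_2$ for one of the pairs.

\begin{proof}
We treat the two bounds in turn.

\paragraph{Upper bound.}
Theorem~\ref{th:check} gives $O(n^2)$. Let $Q$ consist of the points $\smin a$, $\smax a$, $\emin a$, $\emax a$ and $\sigma_a/2$ for all $a$, and take $s=4/\varepsilon$. By~\eqref{eq:shape}, every interval of Lemma~\ref{lem:list} has one of the forms $[u,v]$, $[u,2v-u]$ or $[2u-v,v]$, with $u<v$ in $Q$. Group these intervals by their form and by the pair $(Q_1,Q_2)$ that covers $(u,v)$. Replace each group by the smallest interval containing its members. This leaves $O(n/\varepsilon)$ intervals.

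Let $d$ be the larger diameter in a pair. Within a group, one end varies by at most $d$ and the other by at most $3d$. So the interval $J$ that replaces $I$ satisfies $|J|\le|I|+4d\le(1+\varepsilon)|I|$.

Suppose that some interval is overloaded for the capacity $(1+\varepsilon)C$. The proof of Lemma~\ref{lem:list} allows a real capacity, so one of its intervals $I$ is overloaded for this capacity too. Since $\MI^a(J)\ge\MI^a(I)$ for all $a$, the interval $J$ is overloaded for $C$.

\paragraph{Lower bound.}
If $\varepsilon>10^{-5}$, it suffices to show $K_\varepsilon(n)\ge n$. Fix activity $i$ on $[10i,10i+1]$. Give one activity height $3$ and the others height $0$, let $C=1$, and apply Lemma~\ref{lem:perturb}. An $\varepsilon$-checking set must contain an interval of length at most $3$ around the chosen activity. This requires $n$ distinct intervals.

Now let $\varepsilon\le10^{-5}$. Put $m=\min(n-2,\lfloor10^{-5}/\varepsilon\rfloor)$, $B=m$ and $\kappa=10^{-5}/m\ge\varepsilon$. A \emph{block} consists of the two guards and of activities $i=1,\dots,m$ fixed on $[-T+i,T+i]$. For any $i,j\in\{1,\dots,m\}$, the interval $z=[-T+i,T+j]$ is guarded. Activities $i$ and $j$ have four pieces active at $z$ in total, at most two of type $F$. Give these pieces weight $1$ and apply Lemma~\ref{lem:balance}. Then $N\ge2$, $C\le208$ and $\Slack(z)=0$. By~\eqref{eq:wide} and~\eqref{eq:fixed}, $\Slack(I)\ge\rho(I,z)$ for every wide $I$.

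Lower the capacity to $C'=C/(1+2\kappa)$. The energy of $z$ then exceeds $(1+\varepsilon)C'|z|$. The slack of any $I$ drops by at most $416\kappa|I|$. If $I$ is not wide, its slack stays positive by~\eqref{eq:narrow}. If $I$ is wide and $\rho=\rho(I,z)\ge1$, then $|I|\le201m+\rho\le202m\rho$. The drop is then at most $0.85\rho$, and the slack again stays positive. By Lemma~\ref{lem:perturb}, every $\varepsilon$-checking set contains all $m^2$ intervals $z$.

Finally, take $\lfloor n/(m+2)\rfloor$ disjoint translates of the block, and place the remaining activities anywhere. The argument applies to each block, with height $0$ outside it before the perturbation. It forces at least $\lfloor n/(m+2)\rfloor\,m^2\ge nm/6$ intervals, which is $\Omega(\min(n^2,n/\varepsilon))$.\qed
\end{proof}

\section{Conclusion and Future Work}

For sets chosen from the time windows alone, the count of Baptiste et al.\ can asymptotically be divided by $15$ for the checker and by $15/4$ for filtering, and by no more in the worst case. A linear number of intervals suffices as soon as a fixed relative overload is tolerated.

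These are worst-case statements, and we have run no experiments. It would be useful to measure how many intervals are necessary on benchmark instances, and how often the approximate set misses a failure. Two theoretical questions remain: the second-order term of $\Kadj(n)$, and the number of intervals needed for filtering when all heights are equal.

\end{document}
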